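# The Limits of Joint Window Learning in Proximal Graphical Event Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a proximal graphical event model (PGEM), the rate of an event type depends on which of its parents have occurred within their time windows. The windows are learned by maximizing likelihood, and known exact methods handle one window at a time. We study how far this extends to $k$ windows jointly, when the parents are given. For $N$ events with integer timestamps and each fixed $k$, we find optimal integer windows in time $N^{k+1}$, up to logarithmic factors. Our main result is that this exponent is asymptotically optimal in the worst case under the Strong Exponential Time Hypothesis: for every $\varepsilon>0$ and all sufficiently large fixed $k$, no algorithm takes time $O(N^{(1-\varepsilon)k})$. Under the Exponential Time Hypothesis, time $N^{\Omega(k)}$ is needed even to come within $N^{1-\eta}$ of the optimal log likelihood, for any fixed $\eta>0$. With real windows, an optimum may not exist. On independent unit-rate Poisson data, the likelihood is unbounded with limiting probability $0$ for one parent, $2-\pi/2$ for two, and $1$ for three or more.

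## 1 Introduction and Related Work

An event dataset records when things of different types happened, such as diagnoses, transactions or political actions. *Graphical event models* describe such data with a directed graph, in which the rate of each event type depends on the history of its parents [Didelez, 2008, Gunawardana and Meek, 2016]. Fitting one requires deciding how much of that history matters.

The *proximal graphical event models* (PGEMs) of Bhattacharjya et al. [2018] leave this decision to the data. Every edge has a time window, and windows are chosen by likelihood. Theorems 3 and 4 of that paper give finite candidate sets for one window, either alone or with the others held fixed. The authors describe joint optimization as hard, without proving a lower bound, and use two heuristics that treat the windows one at a time. Later work has reused the single-window rule [Behrendt, 2020] and developed independence tests for finding the graph [Bhattacharjya et al., 2022]. We know of no earlier complexity bound for the joint problem.

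The closest bounds come from computational geometry. Choosing $k$ thresholds to maximize an additive score, as in the weighted depth and maximum weight box problems, takes time about $N^{k/2}$ [Chan, 2013]. Backurs et al. [2016] give matching reductions from weighted clique. One might therefore hope to halve the exponent of exhaustive search for PGEMs too. On the statistical side, unbounded likelihoods are a known feature of change-point hazard models [Nguyen et al., 1984].

In this paper, we prove three results about learning the windows of $k$ given parents: 1) Over real windows, the likelihood can be unbounded as soon as there are two parents, and we compute the limiting probability of this for unit-rate Poisson data; 2) With integer timestamps and windows, $O(N^k)$ candidates contain an optimum; 3) Under standard hypotheses about satisfiability, the best worst-case exponent for the integer problem is $(1+o(1))k$, and it remains linear in $k$ even for very coarse approximation.

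The third result is the main one. Its proof builds on Saha et al. [2026], who used number fields to strengthen the low-dimensional reductions of Williams [2018] and Chen [2020] for problems about pairs of points. We extend their encoding to products of more than two factors. We then show that a PGEM likelihood can imitate the resulting polynomial while spending only $O(\log k)$ parents on bookkeeping.

## 2 Notation and Problem Formulation

### 2.1 Preliminaries

A dataset consists of $N$ labeled events in $[0,T]$. We fix a label $X$, which does not occur at time $0$, and $k$ other labels as its parents. The *age* $A_i(t)$ of parent $i$ is the time since its last occurrence strictly before $t$, or $\infty$ if there is none. Given windows $w\in[0,\infty)^k$, parent $i$ is *active* at $t$ if $A_i(t)\le w_i$.

The times in $(0,T]$ that share an activity pattern $\mathbf u\in\{0,1\}^k$ form a *cell*. Let $D(\mathbf u)$ be its total length and $N(x;\mathbf u)$ the number of $X$ events in it. After maximizing over the rates and dropping a term that does not depend on $w$, the log likelihood for $X$ is

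$$\mathrm{logL}(w)=\sum_{\mathbf u:\,N(x;\mathbf u)>0}N(x;\mathbf u)\ln\frac{N(x;\mathbf u)}{D(\mathbf u)}.\tag{1}$$

Cells are unions of left-open intervals, so (1) is finite for every $w$. We write $[J]=\{1,\dots,J\}$.

### 2.2 Problem Formulation

The *$k$-window problem* takes a dataset with integer timestamps and integer $T$, and asks for integer windows maximizing (1). We denote the maximum by $\mathrm{OPT}$. The number $k$ is fixed, constants in running times may depend on it, and algorithms are deterministic.

We use two hypotheses about formulas with $n$ variables [Impagliazzo and Paturi, 2001]. The Exponential Time Hypothesis (ETH) says that, for some $s>0$, 3-SAT has no $O(2^{sn})$ algorithm. The Strong Exponential Time Hypothesis (SETH) says that, for every $\varepsilon>0$, there is a $q$ such that $q$-SAT has no $O(2^{(1-\varepsilon)n})$ algorithm.

We also use the sparsification lemma [Impagliazzo et al., 2001]. For every $q$ and $\varepsilon>0$ there is an integer $\mu$ such that any $q$-CNF can be rewritten, in time $2^{\varepsilon n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\varepsilon n}$ $q$-CNFs on the same variables with at most $\mu n$ clauses each.

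## 3 Learning Windows Jointly

We first explain why the windows need a finite resolution. We then state the upper and lower bounds, and end the section with the ingredients of the reduction. Proofs appear in the supplementary section.

### 3.1 Real-Valued Windows

Suppose that $Y$, $Z$ and $X$ occur once each, at times $1$, $2$ and $3$. With windows $2-\epsilon$ for $Y$ and $1$ for $Z$, the cell of the $X$ event is $(3-\epsilon,3]$. The log likelihood is $\ln(1/\epsilon)$, which is unbounded as $\epsilon\downarrow0$. The following theorem shows that this happens often in pure noise.

**Theorem 1.** *Let $X$ and its $k$ parents be independent unit-rate Poisson processes on $[0,T]$. As $T\to\infty$, the probability that $\mathrm{logL}$ is unbounded above over real windows tends to $0$ if $k=1$, to $2-\pi/2\approx0.43$ if $k=2$, and to $1$ if $k\ge3$.*

Measuring time in whole units, however small, removes this difficulty.

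### 3.2 Optimal Window Search

The candidate sets of Bhattacharjya et al. [2018] have a joint counterpart.

**Theorem 2.** *For every fixed $k$, the $k$-window problem can be solved by comparing $O(N^k)$ candidates, in total time $N^{k+1}\,\mathrm{polylog}(NT)$.*

Our main theorem says that no constant fraction of this exponent can be saved.

**Theorem 3.** *Assume SETH. For every $\varepsilon\in(0,1)$ there are $C$ and $k_0$ such that, for every fixed $k\ge k_0$, the $k$-window problem has no $O(N^{(1-\varepsilon)k})$ algorithm. This holds even when timestamps are distinct and $T\le N^C$.*

Small differences in likelihood may not matter to a user. The next theorem concerns large ones.

**Theorem 4.** *Assume ETH. For every $\eta\in(0,1)$ there are $\delta>0$, $C$ and $k_0$ such that, for every fixed $k\ge k_0$, no $O(N^{\delta k})$ algorithm always finds windows with*

$$\mathrm{logL}(w)\ge\mathrm{OPT}-N^{1-\eta}.$$

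*This holds even when timestamps are distinct integers, $T\le N^C$, and the algorithm may return arbitrary rational windows.*

On these instances, integer windows satisfy $N(x;\mathbf u)\le D(\mathbf u)\le T$. Every choice of integer windows is therefore within $N\ln T=O(N\log N)$ of $\mathrm{OPT}$. Under ETH, no method with running time $f(k)N^{O(1)}$ improves this trivial guarantee by a fixed power of $N$ for all $k$. This covers the one-at-a-time window rules of the existing heuristics.

### 3.3 A Reduction from Satisfiability

Following the split-and-list idea [Williams, 2005], we divide the variables of a formula into $r$ groups. One window selects an assignment to each group. For a tight bound, $r$ must be close to $k$, and the dataset can have only about as many events as one group has assignments.

The first obstacle is that there are at most $2^k$ cells, while the number of clauses grows. The following code lets one integer check many clauses at once. Products of binary words are taken coordinatewise.

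**Lemma 5.** *For all $q,\ell,b\ge2$ there is a map $\psi$ from $\{0,1\}^b$ to nonnegative integers of size at most $\ell^{O_q(b)}$ with the following property. For any words $x_{\beta i}\in\{0,1\}^b$, the integer $\sum_{\beta=1}^{\ell}\prod_{i=1}^q\psi(x_{\beta i})$ determines the vector $\sum_{\beta=1}^{\ell}\prod_{i=1}^q x_{\beta i}$. For fixed $q$ and $\ell$, the table of $\psi$ can be computed in time $2^{b+o(b)}$.*

Saha et al. [2026, Lemma 3.1] give a related code for two factors, with size $\ell^{O(b\sqrt\ell)}$. We follow their plan of splitting primes in a number field and rounding one embedding. We choose the codewords differently, using a covering radius bound. Codes from such fields go back to Lenstra [1986].

The second obstacle is that (1) depends on durations through logarithms, whereas the code needs products. A fixed number of logarithms can imitate a product of either sign.

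**Lemma 6.** *For every $h\ge1$ there is an integer $K\ge1$ and, for either sign, a finite list of polynomials*

$$P_c(\tau,y)=\tau^{\kappa_c}\sum_{i=1}^h a_{ci}\,y_i^{\alpha_{ci}},$$

*with rational $a_{ci}$ and positive integers $\kappa_c,\alpha_{ci}$, such that, uniformly for $y\in[0,1]^h$ as $\tau\downarrow0$,*

$$-\sum_c\ln(1+P_c(\tau,y))=\pm\,\tau^K y_1\cdots y_h+O(\tau^{K+1}).$$

The third obstacle is to produce the required durations in a single event stream, without letting unintended windows do better. Call $F:[J]^r\to\mathbb Z$ a *monotone sum* if $F(j)=\sum_i f_i(j_i)$, where each $f_i$ is integer-valued and either nondecreasing or nonincreasing.

**Lemma 7.** *Let $J\ge2$, $R\ge1$, $k\ge r+2+\log_2m$ and $B\ge\max(k,4rJ)$ be integers. Let $F_1,\dots,F_m$ be monotone sums on $[J]^r$ with values in $[B/2,2B]$. There is a dataset with $k$ parents, distinct integer timestamps, $N=\Theta_k(RJ)$ and $T=O_k(RJ^2B)$, and a rounding map $w\mapsto j(w)\in[J]^r$, such that:*

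*(a) for every $j\in[J]^r$, some integer windows have $\mathrm{logL}=-R\sum_c\ln(F_c(j)+2)$;*

*(b) all real windows satisfy $\mathrm{logL}(w)\le-R\sum_c\ln\big(F_c(j(w))-rJ\big)$.*

*Given tables of the summands, the dataset can be built in time $O_k(N\,\mathrm{polylog}\,T)$.*

Together these give the reduction behind Theorems 3 and 4.

**Lemma 8.** *For every $q\ge3$ there is a constant $C$ with the following property. Fix integers $\mu\ge1$ and $a\ge0$, and a sufficiently large $k$. There is an $r=k-O_q(\log k)$ such that, for large $n$ and $J=2^{\lceil n/r\rceil}$, a $q$-CNF with $n$ variables and at most $\mu n$ clauses can be converted in time $O(J^{a+3})$ into $J$ instances of the $k$-window problem. Each has distinct timestamps, $N=\Theta(J^{a+1})$ and $T\le N^C$. If the formula is satisfiable, then in at least one instance every real $w$ with*

$$\mathrm{logL}(w)\ge\mathrm{OPT}-J^{a-C}$$

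*rounds to a satisfying assignment.*

## 4 Conclusions

We have identified the following limits on joint window learning: 1) Real windows can make the likelihood unbounded with only two parents; 2) For integer timestamps and windows, the optimal worst-case exponent is $(1+o(1))k$ under SETH; 3) Under ETH, the exponent stays linear in $k$ when an additive error of $N^{1-\eta}$ is allowed. The lower bounds concern given parent sets, large fixed $k$ and worst-case data. They do not determine the exponent for small $k$, and they do not exclude fast learning from data generated by a well-behaved PGEM.

## 5 Supplementary Material

### 5.1 Theorem Proofs

#### 5.1.1 Proof for Theorem 1

Since every duration is at most $T$, (1) is unbounded exactly when the cell of some $X$ event can be made arbitrarily short. If $S$ is the set of parents active at time $x$, the cell of $x$ contains

$$\mathcal C(x,S)=\{t\in(0,T]:\ A_i(t)\le A_i(x)\text{ for }i\in S,\ \ A_i(t)\ge A_i(x)\text{ for }i\notin S\}.$$

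The cell decreases to this set when $w_i=A_i(x)$ on $S$ and $w_i\uparrow A_i(x)$ off $S$. Call $x$ *exposed* if $\mathcal C(x,S)$ has length zero for some set $S$ of parents that have occurred before $x$. The likelihood is unbounded if and only if $X$ occurs at an exposed time.

**One parent.** If $S$ is empty, $\mathcal C(x,S)$ contains the interval before the first parent event. If $S$ contains all parents, it contains an interval just before $x$. So almost surely no time is exposed when $k=1$.

**Two parents.** Call the parent that occurs first $Y$, and the other $Z$. The set $\mathcal C(x,\{Y\})$ contains an interval just after the first $Y$, so only $S=\{Z\}$ remains. Let $a_0$ be the largest $Y$-age at a $Z$ event, and $a_1$ the largest $Y$-age after the first $Z$ event.

If $A_Y(x)\le a_0$, then $\mathcal C(x,\{Z\})$ contains an interval just after the $Z$ event attaining $a_0$. Now take $a\in(a_0,a_1)$. Among the times with $Y$-age $a$, let $x$ have the smallest $Z$-age. Almost surely this minimizer is unique for all such $a$. Any time with larger $Y$-age can be moved back to $Y$-age $a$ without crossing a $Z$ event, which reduces its $Z$-age if that is finite. Hence $\mathcal C(x,\{Z\})=\{x\}$. Apart from finitely many values of $a$, the other times with $Y$-age $a$ are not exposed, because their sets contain an interval just after $x$.

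Ages increase at unit speed, so the exposed times have total length $\Delta=a_1-a_0$. Since $X$ is independent of its parents, the required probability is $\mathbb E[1-e^{-\Delta}]$.

Restart the processes at the first $Y$ event. Let $G_1>G_2>\cdots$ be the gaps of $Y$, including the final gap up to $T$. With probability tending to one, $a_1=G_1$. The event $G_1-a_0>s$ says that $Z$ never occurs at a $Y$-age of $G_1-s$ or more. Thus

$$\Pr(\Delta>s)=\mathbb E\exp\Big(-\sum_i(G_i-G_1+s)_+\Big)+o(1).$$

By the extreme value limit for independent exponentials, the points $G_i-\ln T$ converge to a Poisson process with intensity $e^{-u}du$. Its top point is $-\ln E$, where $E$ is a unit exponential. Given $E$, the distances $v$ from the top to the other points form a Poisson process with intensity $Ee^v dv$. Therefore

$$\Pr(\Delta>s)\to e^{-s}\,\mathbb E\exp\Big(-E\int_0^s(1-e^{v-s})e^v\,dv\Big)=\frac{e^{-s}}{\cosh s}.$$

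Consequently,

$$\mathbb E[1-e^{-\Delta}]\to\int_0^\infty\frac{e^{-2s}}{\cosh s}\,ds=\int_0^1\frac{2u^2}{1+u^2}\,du=2-\frac\pi2.$$

**Three or more parents.** Adding parents only shrinks cells, so take $k=3$. Fix a naming $Y_1,Y_2,Z$ of the parents and an integer $m$, and put $\lambda=\ln T$. Extend the processes to the whole line. This does not change the ages after the time $t_0$ by which all three parents have occurred in $[0,T]$. For $i\in[m]$, consider the quadrant

$$Q_i=\Big\{A_{Y_1}\ge\tfrac{i}{m+1}\lambda,\ \ A_{Y_2}\ge\tfrac{m+1-i}{m+1}\lambda\Big\}.$$

The ages enter $Q_i$ when one of them reaches its threshold with the other already above its own. Entries therefore have rate $2e^{-\lambda}=2/T$. Call an entry *good* if the next event is $X$ and the following one is $Y_1$ or $Y_2$, both within time $\lambda$. Given the past, this has probability $1/8+o(1)$.

An entry at time $t$, and whether it is good, depend only on $[t-\lambda,t+\lambda]$. Cut $[0,T]$ into blocks of length $\lambda^2$, with gaps of $2\lambda$ between blocks and at least $2\lambda$ at both ends. Entries in different blocks are independent, and the expected number outside the blocks is $o(1)$.

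Two entries force stretches without $Y_1$ and stretches without $Y_2$ whose lengths total at least $\lambda+\lambda/(m+1)$. For different quadrants, this follows by taking the larger threshold for each label. For the same quadrant, some label occurs between the entries and must be silent twice. The expected number of pairs of entries sharing a block is thus $O_m(\lambda^2T^{-1/(m+1)})=o(1)$.

By the Poisson limit theorem, the numbers of good and other entries to the $m$ quadrants converge to independent Poisson variables with means $1/4$ and $7/4$. With limiting probability $1-(1-e^{-2}/4)^m$, some quadrant is entered exactly once and that entry is good. With probability tending to one, the ages start outside all the quadrants and all entries follow $t_0$.

Let $x$ be the $X$ event following the good entry. Any $t\in(t_0,T]$ at which both $Y$-ages are at least those at $x$ lies in the same visit, at or after $x$. No $Z$ occurs during this visit, so $A_Z(t)>A_Z(x)$ unless $t=x$. If $Z$ is the last parent to make its first appearance, then $A_Z=\infty$ up to $t_0$ in the original data, and $x$ is exposed. A union bound over the three choices of $Z$, followed by $m\to\infty$, completes the proof. $\square$

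#### 5.1.2 Proof for Theorem 2

We extend the endpoint argument of Bhattacharjya et al. [2018] from intervals to polytopes. We may restrict $w$ to $[0,T]^k$. Let $0=s_0<\dots<s_p=T$ list the event times and the endpoints. On $(s_{a-1},s_a]$, parent $i$ is active up to time $o_{ai}+w_i$, where $o_{ai}\le s_{a-1}$ is its latest occurrence. A parent that has not yet occurred is inactive, and we omit it for that interval. Consider the $O(N)$ hyperplanes

$$w_i\in\{0,T\},\qquad o_{ai}+w_i\in\{s_{a-1},\,s_a-1,\,s_a\},\qquad o_{ai}+w_i=o_{ai'}+w_{i'}\quad(i\ne i').$$

Let $w^*$ be an integer optimum. Intersect all closed halfspaces that are bounded by these hyperplanes and contain $w^*$, obtaining a polytope $\mathcal P$.

For each $a$, the numbers $s_{a-1}$, $s_a$ and $o_{ai}+w_i$ admit a common ordering throughout $\mathcal P$. So all durations are affine on $\mathcal P$. Since $w^*$ is integral, for each $a,i$ either $o_{ai}+w_i\ge s_a$ throughout $\mathcal P$ or $o_{ai}+w_i\le s_a-1$ throughout $\mathcal P$. So all counts are constant on $\mathcal P$.

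It follows that (1) is convex on $\mathcal P$ and is maximized at a vertex. A vertex solves $k$ independent equations, each setting some $w_i$ or $w_i-w_{i'}$ equal to an integer. These equations form a spanning tree on the windows and a root of value zero, so the vertex is integral.

We enumerate the $O(N^k)$ such systems and keep their solutions in $[0,T]^k$. For each, one pass through the data gives the counts and durations. The value $\exp(\mathrm{logL})$ is a rational number with $O(N\log(NT))$ bits, so fast multiplication computes and compares it exactly in time $N\,\mathrm{polylog}(NT)$. $\square$

#### 5.1.3 Proof for Theorems 3 and 4

In both cases we sparsify a formula and apply Lemma 8 to each resulting formula. We run the supposed algorithm on every instance, round its output, and accept if any rounded assignment satisfies the formula.

For Theorem 3, choose $q\ge3$ such that $q$-SAT has no $O(2^{(1-\varepsilon/5)n})$ algorithm. Sparsify with parameter $\varepsilon/4$ and take $a=0$. Each sparse formula is decided in time $O(J^3+J^{1+(1-\varepsilon)k})$. Since $r/k\to1$, this is $O(2^{(1-\varepsilon/2)n})$ for all sufficiently large $k$. The total time is $2^{(1-\varepsilon/4)n}\mathrm{poly}(n)$, a contradiction.

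For Theorem 4, take $q=3$ and let $s$ be the constant in ETH. Choose $a$ with $\eta(a+1)>C+1$. Then $N^{1-\eta}=o(J^{a-C})$, so the permitted error is small enough for Lemma 8. Put $\delta=s/(6(a+1))$ and sparsify with parameter $s/3$. Each sparse formula is decided in time $O(J^{a+3}+J^{1+sk/6})\,\mathrm{poly}(n)$, which is $O(2^{sn/3})$ for all sufficiently large $k$. The total time is $2^{2sn/3}\mathrm{poly}(n)$, again a contradiction. $\square$

#### 5.1.4 Proof for Lemma 5

**Step 1: the fields.** We need the following classical fact. There is an absolute constant $\Delta_0$ such that, for every prime $p$ and every power of two $\nu\ge2$, some totally real field of degree $\nu$ has discriminant $\Delta_0^\nu$ and at least $\nu/2$ prime ideals above $p$.

We recall how it follows from two standard results [Koch, 2002]; see also Hajir et al. [2019]. Shafarevich's bound says that the Galois group of the maximal totally real unramified pro-2 extension of a real quadratic field has $d$ generators and at most $d+2$ relations, where $d$ is the 2-rank of the class group. The Golod–Shafarevich theorem says that a pro-2 group of generator rank $d'\ge1$ with at most $d'^2/4$ relations is infinite.

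Adjoin to $\mathbb Q$ the square root of the product of the first twelve primes. Genus theory gives $d\ge10$. Quotient the Galois group by the Frobenius elements of the at most two primes above $p$. The quotient has generator rank at least $d-2$ and at most $d+4<(d-2)^2/4$ relations, so it is infinite. It therefore has an open subgroup of index $\nu/2$. The corresponding field is totally real and unramified over the quadratic field, and the primes above $p$ split completely in it. Unramified extensions preserve the root discriminant, which proves the fact.

Let $\mathcal O$ be the ring of integers of such a field, viewed as a lattice in $\mathbb R^\nu$ through its embeddings $\sigma$. Its covering radius is at most $\sqrt\nu\,\Delta_0$, as in Bayer-Fluckiger [2006]. Indeed, the dual lattice is the inverse different, whose nonzero elements have absolute norm at least $\Delta_0^{-\nu}$. By the AM–GM inequality they have length at least $\sqrt\nu/\Delta_0$. The covering radius times the shortest dual length is at most $\nu$ [Banaszczyk, 1993].

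**Step 2: a code with signed values.** Let $b\ge1$. Choose a prime $\ell<p\le2\ell$, a field as above with $2b\le\nu<4b$, and distinct primes $\mathfrak p_1,\dots,\mathfrak p_b$ above $p$. For each word $x$, the Chinese remainder theorem gives $\theta(x)\in\mathcal O$ congruent to the $a$th bit of $x$ modulo $\mathfrak p_a$, for every $a$. Subtracting a nearest element of $p\mathcal O$, we can ensure

$$\sum_\sigma\sigma(\theta(x))^2\le\nu A^2,\qquad A=p\Delta_0.$$

For an array of words, put $\Theta=\sum_\beta\prod_i\theta(x_{\beta i})$. Its residue modulo $\mathfrak p_a$ determines the $a$th coordinate of $\sum_\beta\prod_i x_{\beta i}$, because that coordinate lies between $0$ and $\ell<p$.

Suppose two arrays give $\Theta\ne\Theta'$. Define $M_\sigma\ge1$ by letting $M_\sigma^2$ be one plus the sum of $\sigma(\theta(x))^2$ over the $2\ell q$ entries $x$ of the two arrays. Then $|\sigma(\Theta-\Theta')|\le2\ell M_\sigma^q$, and AM–GM gives

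$$\prod_\sigma 2\ell M_\sigma^q\le E:=(2\ell)^\nu(1+2\ell qA^2)^{q\nu/2}=\ell^{O_q(b)}.$$

The norm of $\Theta-\Theta'$ is a nonzero integer. Hence a fixed embedding $\sigma_1$ satisfies $|\sigma_1(\Theta-\Theta')|\ge1/E$.

Set $\Gamma=3\ell q(E+1)^q$ and $\psi_0(x)=\lfloor\Gamma\sigma_1(\theta(x))\rfloor$. Since $|\sigma_1(\theta(x))|\le\sqrt\nu A\le E$,

$$\Big|\Gamma^{-q}\sum_\beta\prod_i\psi_0(x_{\beta i})-\sigma_1(\Theta)\Big|\le\frac{\ell q(E+1)^{q-1}}{\Gamma}<\frac1{3E}.$$

Equal integer sums thus force $\Theta=\Theta'$. So $\psi_0$ has the decoding property, and $|\psi_0|\le\ell^{c_0b}$ for an integer $c_0$ depending only on $q$.

**Step 3: computing a code.** We concatenate short codes by the Chinese remainder theorem, as in Chen [2020]. Put $b'=\lceil\frac12\log_2b\rceil$. Search all maps from $\{0,1\}^{b'}$ to integers of absolute value at most $\ell^{c_0b'}$. For fixed $q,\ell$ there are $2^{O(\sqrt b\log b)}$ maps, and each can be tested against all pairs of arrays in time polynomial in $b$. By Step 2, we find a valid $\psi_0$.

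Split a $b$-bit word into $\lceil b/b'\rceil$ pieces, padding with zeros. Assign to the pieces the smallest distinct primes exceeding $2\ell^{1+c_0qb'}$. These primes are at most $\ell^{O_q(b')}$, because $b\le4^{b'}$. Let $\psi(x)$ be the least nonnegative integer congruent to $\psi_0$ of each piece modulo its prime. Then $\psi(x)\le\ell^{O_q(b)}$.

Reducing $\sum_\beta\prod_i\psi(x_{\beta i})$ modulo one of the primes recovers the corresponding sum for $\psi_0$, whose absolute value is below half the prime. Every piece of the vector is therefore determined. Tabulating $\psi$ takes time $2^{b+o(b)}$. $\square$

#### 5.1.5 Proof for Lemma 6

For now, allow rational powers of $\tau$. A *term of weight $\rho$* is an expression

$$a\,\tau^{\rho|S|}\prod_{i\in S}y_i^{\alpha_i},$$

where $S\subseteq[h]$ is nonempty, $a$ and $\rho\ge1$ are rational, and the $\alpha_i$ are positive integers. We claim that every term equals $-\sum_c\ln(1+P_c)+O(\tau^{h+1})$ for some finite list.

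If $\rho\ge h+1$, the empty list works. We use downward induction on $\rho$ in steps of $1/h$. Put $s=|S|$ and $z_i=b_i\tau^\rho y_i^{\alpha_i}$, with rational $b_i$ to be chosen, and expand

$$-\sum_{\substack{\sigma\in\{\pm1\}^S\\ \prod_i\sigma_i=1}}\ln\Big(1+\sum_{i\in S}\sigma_iz_i\Big)\tag{2}$$

through total degree $h$ in the $z_i$. The remainder is $O(\tau^{h+1})$. Summing over $\sigma$ cancels every monomial except those whose exponents are all even or all odd. The coefficient of $\prod_{i\in S}z_i$ is $(-1)^s2^{s-1}(s-1)!$. Choose the $b_i$ so that this contribution is the desired term.

Every other surviving monomial has an exponent of at least two. Its degree exceeds its number of variables, so it is a term of weight at least $\rho(1+1/h)\ge\rho+1/h$. There are finitely many such terms, and by induction their negatives have lists. Appending those lists to (2) proves the claim.

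Apply the claim to the two terms $\pm\tau^hy_1\cdots y_h$. Replace $\tau$ by $\tau^d$, where $d$ is a common denominator of all exponents used. The lemma follows with $K=hd$. $\square$

#### 5.1.6 Proof for Lemma 7

**Labels.** The parents are one *gate* and $k-1$ *ordinary* labels, numbered $1,\dots,k-1$. The first $r$ ordinary labels are *selectors*, and the remaining $k-r-1$ form an *address*.

Write $F_c(j)=\sum_if_{ci}(j_i)$. Give each $c$ a pattern $\mathbf u^c$ on the ordinary labels. Selector $i$ is active in $\mathbf u^c$ exactly when $f_{ci}$ is nondecreasing. The addresses are distinct words of even weight, of which there are $2^{k-r-2}\ge m$. Changing one coordinate of $\mathbf u^c$ therefore never gives another of these patterns.

**Episodes.** Put $H=(8m)^mB+1$ and $\Lambda=4H(2J+5)$. An *episode* is specified by a *level* $\rho_z\in[2J+4]$ for each ordinary label $z$ and an integer $0\le d\le H$. It runs from time $s-\Lambda$ to time $s+d$, for a reference time $s$. The gate occurs at $s-\Lambda$, and label $z$ occurs at $s-4H\rho_z-z$. We call $(s,s+d]$ the *tail*.

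Throughout $(s-H,s+d]$, the age of a label at level $\rho$ lies in the band

$$I_\rho=(4H\rho-H,\ 4H\rho+2H).$$

These bands are disjoint and increase with $\rho$. The *outer levels* for $c$ are $1$ for labels active in $\mathbf u^c$ and $2J+4$ for the others. We use four kinds of episodes.

- **Target, one for each $c$.** Labels active in $\mathbf u^c$ have level $2$, and the others have level $2J+3$. The tail has length $2$, and $X$ occurs at $s+1$.
- **Base, one for each $c$.** It has the outer levels and a tail of length $\min_jF_c(j)$.
- **Step, one for each $c$, selector $i$ and $v\in[J-1]$.** It has the outer levels, except that selector $i$ has level $2v+2$ if $f_{ci}$ is nondecreasing and $2v+3$ otherwise. The tail has length $|f_{ci}(v+1)-f_{ci}(v)|$.
- **Guard, one for each level vector in $\{1,3,2J+2,2J+4\}^{k-1}$.** Its pattern marks the labels at levels $1$ and $3$ as active. The tail has length $0$ if this pattern is some $\mathbf u^c$, and length $H$ otherwise.

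Starting at time $0$, concatenate $R$ copies of every episode. Timestamps are distinct, and the bounds on $N$, $T$ and construction time follow directly. The $R$ target events for $c$ have identical ages, so they always share a cell.

Say that $j$ *counts* the following tails for $c$: the base tail, the step tails with $v<j_i$ when $f_{ci}$ is nondecreasing, and the step tails with $v\ge j_i$ otherwise. There are at most $rJ$ of these per copy. By telescoping, their lengths sum to $F_c(j)$.

**Part (a).** Give the gate window $\Lambda$, each address label window $14H$, and selector $i$ window $4H(2j_i+1)+2H$. The gate is then inactive exactly on the tails. The target events for $c$ have an inactive gate and pattern $\mathbf u^c$.

Their cell contains no guard tail, and no tail belonging to another index, whose address would differ. It consists exactly of the target tails for $c$ and the tails counted by $j$. Its count is $R$ and its duration is $R(F_c(j)+2)$. This proves (a).

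**Part (b).** Given real windows, let $j_i=j_i(w)$ be the largest $v\in[J]$ with $w_i\ge4H(2v)+2H$, or $1$ if there is none. For $1\le v<j_i$, the band $I_{2v+2}$ lies below $w_i$. For $j_i\le v<J$, the band $I_{2v+3}$ lies above $w_i$.

Call $c$ *regular* if its target events have an inactive gate and pattern $\mathbf u^c$. Suppose $c$ is regular. Then the gate window is less than $\Lambda+1$, so the gate is inactive after the first unit of any tail. Labels at the outer levels for $c$ agree with $\mathbf u^c$, since these levels are more extreme than the target's. On a counted step tail, the exceptional selector also agrees, by the choice of $j_i$. The cell therefore contains all but at most one unit of each counted tail, and its duration is at least

$$R\,(F_c(j)-rJ)\ge RB/4.\tag{3}$$

If every $c$ is regular, the $m$ cells are distinct and each has count $R$. Then (3) proves (b).

Suppose instead that $c$ is not regular. We show that its cell has duration at least $R(H-1)$. Take the levels of its target episode. Lower each level by one if the label is actually active at the target event, and raise it by one otherwise. The resulting guard has the same ordinary activity as that event throughout $(s-H,s+d]$.

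If the gate is active at the event, it is also active on this guard's interval $(s-H,s]$, which therefore lies in the cell.

If the gate is inactive, some ordinary label disagrees with $\mathbf u^c$. Change that label's level in the guard to $1$ if it is active at the event, and to $2J+4$ otherwise. This preserves its activity. The new guard's pattern differs from $\mathbf u^c$ in exactly one coordinate, so its tail has length $H$. The interval $(s+1,s+H]$ lies in the cell. In both cases the $R$ copies give the claimed duration.

Thus every occupied cell has duration at least $RB/4$, one has duration at least $R(H-1)$, and all counts are at most $Rm$. Summing over the target events,

$$\frac{\mathrm{logL}(w)}R\le m\ln m-(m-1)\ln\frac B4-\ln(H-1)\le-m\ln(2B).$$

Since $F_c\le2B$, this also implies (b). $\square$

#### 5.1.7 Proof for Lemma 8

**From clauses to an integer.** Take $r=k-\lceil C_1\log_2k\rceil$, where $C_1$ depends only on $q$ and is chosen below. Add dummy variables and split the variables into $r$ groups of size $\lceil n/r\rceil$. An assignment is then a vector $j\in[J]^r$. Repeat literals so that every clause has exactly $q$.

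The *type* of a clause is the ordered list of groups containing its literals. Divide the clauses of each type into blocks of size $b=\lceil n/r^2\rceil$, with at most one incomplete block per type. After adding empty blocks, there are exactly $\ell=\mu r^2+r^q$ blocks.

For block $\beta$, let $x_{\beta i}(j)\in\{0,1\}^b$ mark the clauses whose $i$th literal is false, with zeros in empty positions. This word depends on one coordinate of $j$. An assignment satisfies the formula exactly when $\sum_\beta\prod_ix_{\beta i}(j)=0$. Using Lemma 5, define

$$\Phi(j)=\sum_{\beta=1}^{\ell}\prod_{i=1}^q\psi(x_{\beta i}(j)).$$

If $j^*$ is satisfying and $\Phi(j)=\Phi(j^*)$, then $j$ is satisfying too. For large $k$ and then large $n$, all values of $\psi$ and $\Phi$ are at most $2^{O_q(n\log r/r^2)}<J$. We build one instance for each $V\in\{0,\dots,J-1\}$.

**From the integer to monotone sums.** Write each factor $\phi(j_i)$ of $\Phi$ as

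$$\phi(j_i)=(\phi(j_i)+Jj_i)-Jj_i.$$

Both parts are nonnegative, nondecreasing, integer-valued and at most $J^3$. Expanding $-(\Phi-V)^2$ gives $(2^q\ell+1)^2$ signed products, each of at most $h=2q$ such functions. Here $V$ is treated as a constant function.

Within each product, merge the factors that depend on the same coordinate, and pad with factors equal to one. Each product now has exactly $h$ nonnegative, nondecreasing integer factors, all at most $Y=J^{3h}$. Its nonconstant factors depend on distinct coordinates.

Divide each factor by $Y$, and apply Lemma 6 to each signed product with $\tau=Y^{-h-1}$. Combining the lists gives $m=O_q(\ell^2)$ functions $P_c(j)$ with

$$-\sum_c\ln(1+P_c(j))=-g\,(\Phi(j)-V)^2+o(g),\qquad g=\tau^KY^{-h}.\tag{4}$$

The error is $O_{q,\ell}(\tau^{K+1})=O_{q,\ell}(g/Y)$, uniformly in $j$ and $V$, and $o(\cdot)$ refers to $n\to\infty$. For large $k$ we have $\ell\le2k^q$, so a suitable $C_1$ ensures $k\ge r+2+\log_2m$.

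Let $B=d_0J^{C_2}$, where $d_0$ is a common denominator of the coefficients in Lemma 6. Choose the integer $C_2$, depending only on $q$, so that $B$ times each summand of each $P_c$ is integer-valued and $J/B=o(g)$. Each summand is a multiple of a power of one nonnegative, nondecreasing factor, and the nonconstant summands of $P_c$ involve distinct coordinates. Hence

$$F_c(j)=B\,(1+P_c(j))$$

is a monotone sum. For large $n$ its values lie in $[B/2,2B]$, and $B\ge\max(k,4rJ)$.

**From monotone sums to a dataset.** Apply Lemma 7 with $R=J^a$. The corrections $+2$ and $-rJ$ in that lemma change the sum of logarithms by $O_k(J/B)=o(g)$. If $j^*$ is satisfying, consider the instance with $V=\Phi(j^*)$. Part (a) and (4) give

$$\mathrm{OPT}\ge R\,(-m\ln B-o(g)).$$

If $j(w)$ is not satisfying, then $\Phi(j(w))-V$ is a nonzero integer. Part (b) and (4) give

$$\mathrm{logL}(w)\le R\,(-m\ln B-g+o(g))<\mathrm{OPT}-Rg/2.$$

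The number $g$ is a negative power of $J$ whose exponent depends only on $q$. Also, $N=\Theta(J^{a+1})$ and $T=O(J^{a+2+C_2})$. A sufficiently large $C=C(q)$ therefore gives both $g/2\ge J^{-C}$ and $T\le N^C$. Finally, the code is computed in time $2^{b+o(b)}=O(J)$, and each of the $J$ datasets is built in time $J^{a+1}\mathrm{poly}(n)$. The total is $O(J^{a+3})$. $\square$
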